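# Three Phases in the Conditioning of Residual Hybrid Filterbanks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A residual hybrid filterbank convolves $J$ fixed filters with real Gaussian filters of length $T$, noise level $\sigma$, and shortcut weight $\mu$. We determine how ill-conditioned the Gram matrix of the resulting filters typically is, in the worst case over orthonormal fixed filters, for fixed $T\ge2$ and large $J$. Let $\mu^2/(\sigma^2T)=\alpha\log J$. The condition number is $\exp(J^{1-\alpha+o(1)})$ for $0<\alpha<1$, is $J^{2-\alpha+o(1)}$ for $1<\alpha<2$, and has an explicit finite limit for $\alpha>2$. Hence, a shortcut may keep pairs of filters almost orthogonal while the whole family is nearly singular. The first exponent also governs the worst-case frame bounds of layers built on strided Parseval filterbanks, for signal lengths $\exp(J^{o(1)})$ divisible by $J$. Our method also gives optimal exponents for the least singular value of a well-conditioned matrix plus noise with independent Gaussian columns, when the matrix variance of the noise is at most $1/(\alpha\log n)$ in dimension $n$.**

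***Index Terms*—condition number, convolutional neural networks, frame theory, hybrid deep learning, random matrix theory.**

## I. Introduction

Hybrid filterbanks refine a hand-designed decomposition with short trainable filters [1]. To reduce the effect of random initialization, Lostanlen *et al.* [2] add a shortcut to each trainable filter. Formally:

**Definition I.1.** Given $\psi_1\dots\psi_J\in\mathbb C^N$, a *residual hybrid filterbank* consists of the circular convolutions $w_j*\psi_j$, where $w_j=\mu\delta+\sigma g_j$. Here, $\delta$ is the unit impulse, $\mu,\sigma>0$, and the $g_j$'s are independent standard Gaussian vectors in $\mathbb R^T$ with $T\le N$. Its *shortcut ratio* is $\lambda=\mu/(\sigma\sqrt T)$.

As $\lambda$ grows, the energy of each filter concentrates, and each pair of filters inherits the angle between the corresponding $\psi_j$'s [2, Theorems II.4 and III.5]. That article ends by asking how feature diversity behaves beyond two filters, as measured by the condition number.

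**Definition I.2.** Let $\Phi$ be the matrix with columns $w_j*\psi_j$. We denote by $\kappa=s_{\max}(\Phi)^2/s_{\min}(\Phi)^2$ the condition number of the Gram matrix $\Phi^*\Phi$.

In this article, we take the $\psi_j$'s to be orthonormal, which is ideal by the pairwise criterion, and find what a given shortcut ratio guarantees about $\kappa$. The answer has two thresholds. Roughly speaking, noise overcomes the shortcut of a given filter with probability $p\approx e^{-\lambda^2/2}$. Such filters appear when $Jp\gg1$, and on their own they cost a polynomial factor. When $Jp^2\gg1$, they can also amplify one another, and $\log\kappa$ can be as large as about $Jp^2$.

Earlier work on random filterbanks concerns plain layers without stride [3], or bounds strided layers through their aliasing terms [4]. Matrix concentration [5] ensures invertibility when the noise is smaller than the shortcut in operator norm, which corresponds to $\alpha>2$. Beyond that range, polynomial bounds on the least singular value are known for i.i.d. noise [6] and for broadly connected variance profiles [7].

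The closest result that we know of is due to Tikhomirov [8]. It bounds the resolvent of an $n\times n$ matrix with independent Gaussian entries by $\exp(n^{1+o(1)}/W)$, where $W$ is the ratio of the largest row or column variance to the largest entry variance. It requires $W\ge n^\varepsilon$, whereas in our problem a single Gaussian variable may carry almost all the variance of a column.

Section II gives matching bounds for $\kappa$. Section III treats strided layers, and Section IV treats general Gaussian matrices. Section V concludes, and all proofs are in Section VI.

## II. Condition number of the Gram matrix

In this section, $\psi_1\dots\psi_J$ are orthonormal and $N\ge J\ge2$ is arbitrary. We begin with an elementary deterministic bound.

**Proposition II.1.** Let $\varrho=\max_j\|g_j\|/\lambda$. If $\varrho<1$, then $\kappa\le(1+\varrho)^2/(1-\varrho)^2$.

Our main results cover the range where this bound fails.

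**Theorem II.2.** *Given $T\ge2$ and $0<\varepsilon<1$, there exist $\lambda_0$ and $C$ such that the following hold for all $\lambda\ge\lambda_0$.*

*(a) For every orthonormal family, with probability at least $1-C/J$:*

$$\log\kappa\le Je^{-(1-\varepsilon)\lambda^2}+C\lambda^2\log J.\tag{1}$$

*(b) If $\lambda^2\le(1-\varepsilon)\log J$, there exists a real orthonormal family, supported on the first $J$ samples, for which*

$$\log\kappa\ge Je^{-(1+\varepsilon)\lambda^2}\tag{2}$$

*with probability tending to one as $J\to\infty$, uniformly in $\lambda$ and $N$.*

*Note.* The family in (b) is fixed before the weights are drawn. Thus, a constant shortcut ratio, however large, allows $\kappa$ to grow exponentially with $J$.

**Theorem II.3.** *Fix $T\ge2$ and $\alpha>0$, and let $\lambda^2=\alpha\log J$. Let $\kappa^\star$ be the supremum, over orthonormal families, of the median of $\kappa$. As $J\to\infty$, uniformly in $N\ge J$:*

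$$\kappa^\star=\begin{cases}\exp\big(J^{1-\alpha+o(1)}\big)&\text{if }0<\alpha<1,\\[3pt] J^{2-\alpha+o(1)}&\text{if }1<\alpha<2,\\[3pt] \Big(\dfrac{\sqrt\alpha+\sqrt2}{\sqrt\alpha-\sqrt2}\Big)^2+o(1)&\text{if }\alpha>2.\end{cases}\tag{3}$$

*Note.* The first rate is reached by orthogonal mixtures of delayed Laguerre filters, followed by delayed all-pass filters. The other two are reached by sines and cosines.

## III. Frame bounds of strided layers

**Definition III.1.** Let the *stride* $d$ divide $N$. The filters $\psi_1\dots\psi_J$ are *Parseval* at stride $d$ if $x\mapsto\big((\psi_j*x)[dk]\big)_{j,k}$ is an isometry on $\mathbb C^N$. We denote by $\kappa_{\rm fr}$ the ratio of the optimal frame bounds of the layer $x\mapsto\big((w_j*\psi_j*x)[dk]\big)_{j,k}$.

**Theorem III.2.** *Given $T\ge2$ and $0<\varepsilon<1$, there exist $\lambda_0$ and $C$ such that the following hold for all $\lambda\ge\lambda_0$ and $J\ge2$.*

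*(a) For every $N$, every stride, and every Parseval filterbank, Proposition II.1 holds for $\kappa_{\rm fr}$. Moreover, with probability at least $1-C/J$:*

$$\log\kappa_{\rm fr}\le Je^{-(1-\varepsilon)\lambda^2}+C\lambda^2\log(JN).\tag{4}$$

*(b) If $J$ divides $N$ and $\lambda^2\le(1-\varepsilon)\log J$, the family of Theorem II.2(b) is Parseval at stride $J$ and satisfies $\kappa_{\rm fr}\ge\kappa$.*

*Note.* Let $\lambda^2=\alpha\log J$, and let $N=\exp(J^{o(1)})$ be a multiple of $J$. For $\alpha<1$, the worst case is again $\exp(J^{1-\alpha+o(1)})$. For $\alpha>1$, it is at most $\exp(C\log J\log N)$, and for $\alpha>2$ it is bounded.

## IV. Least singular values under inhomogeneous noise

The threshold $\alpha=1$ is not specific to convolutions. We call a vector in $\mathbb C^n$ *Gaussian* if it is Gaussian in $\mathbb R^{2n}$, with a possibly singular covariance.

**Theorem IV.1.** *Fix $0<\alpha\le2$ and $\varepsilon>0$. Let $A$ be a deterministic $n\times n$ matrix with $s_{\min}(A)\ge1$. Let $Y$ have independent centered Gaussian columns, with*

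$$\|\mathbb E\,YY^*\|\le\frac1{\alpha\log n},\qquad\|\mathbb E\,Y^*Y\|\le\frac1{\alpha\log n}.\tag{5}$$

*With probability tending to one as $n\to\infty$, uniformly in $A$ and in the covariances:*

$$\|(A+Y)^{-1}\|\le\begin{cases}\exp(n^{1-\alpha+\varepsilon})&\text{if }\alpha\le1,\\ n^{1-\alpha/2+\varepsilon}&\text{if }\alpha>1.\end{cases}\tag{6}$$

*For $\alpha\notin\{1,2\}$, the exponents $1-\alpha$ and $1-\alpha/2$ cannot be lowered, even if $A=I$ and $Y$ has independent real entries.*

*Note.* For independent entries, (5) only bounds the sum of variances along each row and each column. No flatness or connectivity is assumed.

## V. Conclusion

We have shown that pairwise diversity does not imply joint diversity in residual hybrid filterbanks. For fixed $T\ge2$ and orthonormal fixed filters, polynomial conditioning becomes guaranteed at $\mu\approx\sigma\sqrt{T\log J}$, and bounded conditioning at $\mu\approx\sigma\sqrt{2T\log J}$. By Proposition II.1, clipping each $\|g_j\|$ at a fixed fraction of $\lambda$ removes both unstable phases.

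These results describe the worst case over fixed filters. They do not give the limit law of $\kappa$ for a particular auditory design. The transition windows at $\alpha=1$ and $\alpha=2$, and the exact order of $\kappa_{\rm fr}$ for long signals when $1<\alpha<2$, also remain open.

## VI. Lemmata and Proofs

Norms are Euclidean or operator norms, except for the Frobenius norm $\|\cdot\|_{\rm F}$. Constants $c,C>0$ depend only on the parameters that are fixed in the statement at hand. We will often use the following fact. If $U$ has columns $B_jg_j$, then $U=[B_1\cdots B_n]\operatorname{diag}(g_1,\dots,g_n)$, so that

$$\sum_jB_jB_j^*\preceq\lambda^{-2}I\quad\Longrightarrow\quad\|U\|\le\max_j\|g_j\|/\lambda.\tag{7}$$

**Lemma VI.1.** *If $\xi\not\equiv0$ is a Gaussian variable in $\mathbb C$ with any mean and $0<s<1$, then $\mathbb E|\xi|^{-s}\le C_s(\mathbb E|\xi|^2)^{-s/2}$.*

*Proof.* The real or imaginary part carries half of the second moment, so we may assume that $\xi$ is real with $\mathbb E\xi^2=1$. Either its standard deviation is at least $1/2$, or $|\mathbb E\xi|\ge\sqrt3/2$. In both cases, its density on $[-1/2,1/2]$ is bounded by an absolute constant. ∎

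**Lemma VI.2.** *Fix $m\ge1$ and $0<\eta\le1/10$. Let $M=I+V+U$ be of size $n\ge2$, where $V$ is deterministic with $\|V\|\le\eta$. Let $U$ have columns $B_jg_j$, where the $g_j$'s are independent standard Gaussian vectors in $\mathbb R^m$ and $\sum_jB_jB_j^*\preceq\lambda^{-2}I$. Set*

$$\tau=e^{(1-7\eta)\lambda^2/2},\qquad\rho=n\tau^{2\eta-2}\le ne^{-(1-8\eta)\lambda^2}.$$

*If $\lambda\ge\lambda_0(m,\eta)$, then*

$$\mathbb P\big[\log\|M^{-1}\|>C\lambda^2(\rho+x)\big]\le4e^{-x}\qquad(x\ge\log n),\tag{8}$$

$$\mathbb P\big[\|M^{-1}\|>Cx\log n\big]\le C\rho+n\tau^{-1}x^{\eta-1}+C/n\qquad(x\ge1).\tag{9}$$

*Note.* Isolating rare resonant sites [9] and taking fractional moments [10] are classical ideas in Anderson localization. Unlike there, we have no geometry and no decay of the entries.

*Proof.* **Step 1: resampling.** Call $j$ *heavy* if $\|g_j\|>(1-2\eta)\lambda$. Let $\chi_j$ be the indicator of this event and $\Lambda$ the set of heavy indices. For heavy $j$, draw an independent vector $g_j^0$ from the Gaussian law conditioned on not being heavy. Otherwise, set $g_j^0=g_j$.

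From now on, we condition on all the $g_j^0$'s. The $g_j$'s remain independent, and the law of $g_j$ restricted to the heavy region is unchanged. Let $K$ be the inverse of the matrix obtained from $M$ by replacing each $g_j$ with $g_j^0$. By (7), $\|K\|\le1/\eta$.

Set $G_j=2\chi_j\|g_j\|/\eta$. We claim that, for every affine $\ell:\mathbb R^m\to\mathbb C$ with $\ell(g_j^0)=1$:

$$\mathbb E\Big[G_j^2\big(1+|\ell(g_j)|^{-1}\big)^{1-\eta}\Big]\le\tau^{-1-\eta}.\tag{10}$$

Indeed, $\chi_j\le\exp\big(\frac{1-\eta}2(\|g_j\|^2-(1-2\eta)^2\lambda^2)\big)$. Hence, for $f\ge0$ and a standard Gaussian vector $\gamma$:

$$\mathbb E[\chi_jf(g_j)]\le\eta^{-m/2}e^{-(1-5\eta)\lambda^2/2}\,\mathbb Ef(\gamma/\sqrt\eta).$$

Since $\|g_j^0\|\le\lambda$, the coefficient vector of $\ell$ has norm at least $1/(1+\lambda)$. By Hölder's inequality and Lemma VI.1 with $s=1-\eta/2$, the left side of (10) is at most $C\lambda e^{-(1-5\eta)\lambda^2/2}$. This proves the claim for large $\lambda$, because $(1+\eta)(1-7\eta)\le1-6\eta$.

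**Step 2: reduction to heavy indices.** We have $KM=I+Z$, where column $j$ of $Z$ is $KB_j(g_j-g_j^0)$. This column depends only on $g_j$ and vanishes for $j\notin\Lambda$. Moreover:

$$|Z_{ij}|^2\le G_j^2\zeta_{ij},\qquad\zeta_{ij}=\eta^2\|e_i^*KB_j\|^2.$$

The row sums of $\zeta$ are at most $\lambda^{-2}\le1$, and its column sums are at most $m\lambda^{-2}\le1$. Define

$$D_j=1+Z_{jj},\qquad t_j=\chi_j(1+|D_j|^{-1}),\qquad\bar t_j=\min(t_j,\tau).$$

Applying (10) to $D_j$ yields

$$\mathbb E[G_j^2t_j^{1-\eta}]\le\tau^{-1-\eta},\qquad\mathbb E[G_j^2\bar t_j]\le\tau^{-1}.\tag{11}$$

Note that $G_j\ge2$ on $\Lambda$. Let $R$ be the matrix indexed by $\Lambda$ with zero diagonal and off-diagonal entries $R_{ij}=(\bar t_i/\bar t_j)^{1/2}Z_{ij}/D_j$. The restriction $W$ of $I+Z$ to $\Lambda\times\Lambda$ satisfies

$$W^{-1}=\operatorname{diag}\big(D_j^{-1}\bar t_j^{-1/2}\big)\,(I+R)^{-1}\operatorname{diag}\big(\bar t_j^{1/2}\big).$$

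Both $t_j\bar t_j^{-1/2}$ and $\bar t_j^{1/2}$ are nondecreasing in $t_j$, so $\|W^{-1}\|\le t_{\max}\|(I+R)^{-1}\|$. The matrix $I+Z$ is block triangular with diagonal blocks $W$ and $I$, and $\|Z\|\le G_{\max}$ by (7). Therefore:

$$\|M^{-1}\|\le\eta^{-1}\big(1+2G_{\max}t_{\max}\|(I+R)^{-1}\|\big).\tag{12}$$

**Step 3: the interactions have total size $\rho$.** Let $a_j=G_j^2t_j\max(1,t_j/\tau)$ and $X_j=\sum_{i\ne j}\bar t_i\zeta_{ij}$, so that $X_j\le\tau$. Column $j$ of $R$ has squared norm at most $a_jX_j$. We claim that $H=\sum_j\log(1+a_jX_j)$ satisfies

$$\mathbb Ee^{\eta H/8}\le e^{3\rho}.\tag{13}$$

For a set $S$ of indices, let $X_j^S$ be the part of $X_j$ that comes from $i\in S$, and let $H_S=\sum_{j\notin S}\log(1+a_jX_j^S)$. If $S$ is uniformly random, then with probability at least $1/4$ we have both $j\notin S$ and $X_j^S\ge X_j/2$. Hence, $H\le8\,\mathbb E_SH_S$. By Jensen's inequality, it suffices to bound $\mathbb Ee^{\eta H_S}$ for a fixed $S$.

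Given $0\le X\le\tau$, we distinguish the cases $t_j\le\tau$ and $t_j>\tau$ to obtain

$$(1+a_jX)^\eta\le1+G_j^2\bar t_jX+\tau^{3\eta-1}G_j^2t_j^{1-\eta}.$$

By (11), the right side has mean at most $1+X/\tau+\tau^{2\eta-2}$. We first integrate over $g_j$ for $j\notin S$, and use $\sum_jX_j^S\le\sum_{i\in S}\bar t_i$:

$$\mathbb Ee^{\eta H_S}\le e^\rho\prod_{i\in S}\mathbb Ee^{\bar t_i/\tau}\le e^\rho(1+2\tau^{-2})^n\le e^{3\rho}.$$

This proves (13). In particular, $\mathbb EH\le24\rho/\eta$.

If $H\le1/5$, then $\|R\|_{\rm F}^2\le e^H-1\le1/4$, and so $\|(I+R)^{-1}\|\le2$. Furthermore, $\mathbb P[t_{\max}>x]\le n\tau^{-1}x^{\eta-1}$ by (11), and Gaussian tails give $\mathbb P[G_{\max}>C\log n]\le C/n$. Inserting these bounds into (12) proves (9).

**Step 4: the determinant is not too small.** Let $P(u)=\det(I+uR)$. By Hadamard's inequality, every cofactor of $I+R$ has modulus at most $e^{H/2}$, and $|P(u)|\le e^{9H/2}$ for $|u|\le3$.

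Set $h=\tau^{-4}$, so that $\log_2(1/h)\le3\lambda^2$. Since $P(0)=1$, the three-circle theorem with center $1$ and radii $h$, $1$, and $2$ yields

$$\max_{|u-1|=h}|P(u)|\ge\exp\big(-\tfrac92H\log_2(1/h)\big)\ge e^{-14\lambda^2H}.$$

Thus, with $Q=\max_{|u-1|=h}|P(u)/P(1)|$:

$$\|(I+R)^{-1}\|\le nQe^{15\lambda^2H}.\tag{14}$$

It remains to bound $Q$. Let $M^S$ be the matrix $M$ with $g_j$ replaced by $g_j^0$ for all $j\in S$. Given $\Lambda$, its determinant is a nonzero polynomial in the heavy vectors, so it is almost surely nonzero. We expand $P(u)=\det\big(u(I+R)+(1-u)I\big)$ in principal minors. Deleting the indices $S\subset\Lambda$ from $I+R$ multiplies its determinant by $(\det M^S/\det M)\prod_{j\in S}D_j$. Hence:

$$Q\le(1+h)^n\sum_Sh^{|S|}q_S,\qquad q_S=\Big|\frac{\det M^S}{\det M}\Big|\prod_{j\in S}\chi_j|D_j|.$$

Enumerate $S=\{j_1,j_2,\dots\}$ and let $S_k=\{j_1,\dots,j_k\}$. The ratio $\ell_k=\det M^{S_{k-1}}/\det M^{S_k}$ is affine in $g_{j_k}$, equals one at $g_{j_k}^0$, and does not depend on $g_{j_1}\dots g_{j_{k-1}}$. Also, $\chi_j|D_j|^{1/2}\le G_j^2$. Integrating over $g_{j_1},g_{j_2},\dots$ in this order and applying (10) each time gives $\mathbb Eq_S^{1/2}\le1$. By subadditivity of the square root:

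$$\mathbb EQ^{1/2}\le(1+h)^{n/2}(1+\sqrt h)^n\le e^{2\rho}.\tag{15}$$

Let $x\ge\log n$. By (11), (13), (15), and Markov's inequality, each of the bounds

$$H\le8(3\rho+x)/\eta,\qquad\log Q\le4\rho+2x,\qquad t_{\max}\le e^{4x},\qquad G_{\max}\le e^x$$

fails with probability at most $e^{-x}$. Together with (12) and (14), they imply (8). ∎

*Proof of Proposition II.1 and Theorem II.2(a).* Let $\Psi$ have columns $\psi_j$, and let $\Pi$ be the cyclic shift. Then $\Phi=\mu(\Psi+X)$, where $X$ has columns $\tilde B_jg_j$ and $\tilde B_j=\frac\sigma\mu[\psi_j,\Pi\psi_j,\dots,\Pi^{T-1}\psi_j]$. We have

$$\sum_j\tilde B_j\tilde B_j^*=\frac{\sigma^2}{\mu^2}\sum_{t<T}\Pi^t\Psi\Psi^*\Pi^{-t}\preceq\lambda^{-2}I.$$

By (7), $\|X\|\le\varrho$, which proves Proposition II.1. Since $\Psi^*\Phi=\mu(I+U)$ with $U=\Psi^*X$, we also have

$$\sqrt\kappa\le(1+\varrho)\,\|(I+U)^{-1}\|.\tag{16}$$

Lemma VI.2 applies to $I+U$ with $n=J$, $m=T$, and $V=0$. In (8), we take $\eta=\varepsilon/10$ and $x=\log J$. For large $\lambda$, we have $C\lambda^2\rho\le Je^{-(1-\varepsilon)\lambda^2}$. The bound $\mathbb P[\varrho>J]\le T/J$ concludes the proof. ∎

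**Lemma VI.3.** *Fix $\eta,c_0>0$ and let $r=\lceil e^{(1+\eta)\nu^2}\rceil$. Let $F$ be an $r\times r$ diagonal matrix with entries*

$$f_i=\frac{b+c_0\gamma_i}{\nu+\gamma_i'},$$

*where $b\in\mathbb R$ and the $\gamma_i,\gamma_i'$ are independent standard Gaussians. Let $(v,\theta)$ be a pair of random vectors in $\mathbb R^r$, independent of $F$, where $\theta$ is either uniform on the unit sphere or equal to $r^{-1/2}(1,\dots,1)$. If $\nu\ge\nu_0(\eta,c_0)$, then*

$$\mathbb E\|v-F\theta\|^{-1/2}\le e^{-2}.$$

*Proof.* Conditioning on the denominator shows that $f_i$ has density at most $C\nu$. The numerator has modulus at least $c_0/2$ with probability at least $1/2$. The denominator has density at least $ce^{-\nu^2/2}$ on $[-1/\nu,1/\nu]$. Thus, for $y=2e^6\sqrt r$, each of the events $f_i>y$ and $f_i<-y$ has probability at least $ce^{-\nu^2/2}/\sqrt r$. Any interval of length $2y$ misses one of these two tails.

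There is always an index $i$ with $|\theta_i|\ge1/(2\sqrt r)$. With probability at least $1-C/r$, there are at least $r/4$ of them: in the uniform case, write $\theta$ as a normalized Gaussian vector and apply Chebyshev's inequality.

Let $t\le e^6$. The event $\|v-F\theta\|\le t$ confines each such $f_i$ to an interval of length $4t\sqrt r\le2y$. Its probability is therefore at most $\beta t$, where

$$\beta=C\nu\sqrt r\,\Big(\frac Cr+\big(1-ce^{-\nu^2/2}/\sqrt r\big)^{r/4-1}\Big).$$

Since $\sqrt r\,e^{-\nu^2/2}\ge e^{\eta\nu^2/2}$, we have $\beta\to0$ as $\nu\to\infty$. Integrating over $t$ bounds the expected value by $e^{-3}+\beta e^3$. ∎

*Proof of Theorem II.2(b).* We build a chain of filters whose first half amplifies and whose second half damps. Assume $\sigma=1$ and let $\eta=\varepsilon/4$. Fix $0<a<1$ such that $s^2=\sum_{t<T}a^{2t}$ is at least $T/(1+\eta)$. Set

$$\nu=\mu/s,\qquad r=\lceil e^{(1+\eta)\nu^2}\rceil,\qquad L=\lfloor J/(C_1r)\rfloor,$$

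where the integer $C_1=C_1(a,T)\ge2$ is chosen in Step 4. We have $\lambda^2\le\nu^2\le(1+\eta)\lambda^2$. Hence, for large $\lambda_0$ and $J$:

$$L\ge Je^{-(1+\varepsilon)\lambda^2}\ge J^{\varepsilon^2}\ge2\log J.\tag{17}$$

It suffices to show that $\kappa\ge e^L$.

**Step 1: the filters.** We first work with causal sequences with values in $\mathbb R^r$, written as power series in the delay $z$. Let $a_k=a$ for $0\le k<L$ and $a_k=0$ for $L\le k<2L$. Define

$$\Theta_k(z)=\prod_{l<k}\frac{z-a_l}{1-a_lz},\qquad\varphi_k(z)=\Theta_k(z)\frac{\sqrt{1-a_k^2}}{1-a_kz}.$$

Multiplication by $\Theta_k$ is an isometry, and the $\varphi_k$'s form the classical Takenaka–Malmquist system. They are orthonormal because $1/(1-a_kz)$ is the reproducing kernel at $a_k$, where $\varphi_l/\Theta_k$ vanishes for $l>k$.

Let $O_k$ be independent Haar orthogonal $r\times r$ matrices for $k<L$, and let $O_k=I$ for $k\ge L$. The $2Lr$ filters $\psi_{k,i}=\varphi_kO_ke_i$ are orthonormal. Let $\Phi_0$ be the matrix of the hybrid filters $w_{k,i}*\psi_{k,i}$, and let $W_k(z)=\operatorname{diag}_i\big(w_{k,i}(z)\big)$.

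Starting from $p_0=e_1$, we define

$$p_{k+1}(z)=\frac{(1-a_kz)\,p_k(z)+\sqrt{1-a_k^2}\,O_kW_k(z)x_k}{z-a_k},\tag{18}$$

where $x_k\in\mathbb R^r$ is the almost surely unique vector that cancels the numerator at $a_k$. Each $p_k$ is a polynomial of degree at most $T-2$, and

$$\Theta_{k+1}p_{k+1}-\Theta_kp_k=\sum_ix_k[i]\,(w_{k,i}*\psi_{k,i}).$$

Let $x=(x_k)_{k<2L}$. Summing over $k<2L$ gives $s_{\min}(\Phi_0)\|x\|\le1+\|p_{2L}\|$. Summing over $k<L$ gives $s_{\max}(\Phi_0)\|x\|\ge\|p_L\|-1$. Thus, if $\|p_L\|>1$:

$$\frac{s_{\min}(\Phi_0)}{s_{\max}(\Phi_0)}\le\frac{1+\|p_{2L}\|}{\|p_L\|-1}.\tag{19}$$

**Step 2: amplification.** For $k<L$, differentiating the numerator in (18) yields

$$p_{k+1}(a)=(1-a^2)p_k'(a)-ap_k(a)-(1-a^2)\,O_kW_k'(a)W_k(a)^{-1}O_k^{\mathsf T}p_k(a).$$

For each trainable filter, $w(a)=s(\nu+\gamma')$ and $w'(a)=\beta_1\gamma'+\beta_2\gamma$, where $\gamma$ and $\gamma'$ are independent standard Gaussians. The constants $\beta_1,\beta_2$ depend only on $a$ and $T$, and $\beta_2>0$ because $T\ge2$. Hence, $(1-a^2)W_k'(a)W_k(a)^{-1}$ is a constant multiple of $I$ plus a matrix $F$ as in Lemma VI.3, with $c_0=(1-a^2)\beta_2/s$.

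Given $p_k$, the vector $\theta=O_k^{\mathsf T}p_k(a)/\|p_k(a)\|$ is uniform on the sphere. The ratio $\|p_{k+1}(a)\|/\|p_k(a)\|$ then has the form $\|v-F\theta\|$, with $(v,\theta)$ independent of $F$. Iterating Lemma VI.3 gives $\mathbb E\|p_L(a)\|^{-1/2}\le e^{-2L}$. With probability at least $1-e^{-L}$:

$$\|p_L\|\ge\|p_L(a)\|/\sqrt T\ge e^{2L}/\sqrt T.\tag{20}$$

**Step 3: damping.** For $k\ge L$, Equation (18) acts on the coefficients of each channel $i$ by

$$p_{k+1,i}[t]=p_{k,i}[t+1]-p_{k,i}[0]\,\frac{w_{k,i}[t+1]}{w_{k,i}[0]},\qquad0\le t\le T-2.$$

By Lemma VI.1, $\mathbb E\big|w[t+1]/w[0]\big|^{1/2}\le C\mu^{-1/2}$. Let $\mathcal V_k=\sum_{i,t}16^t|p_{k,i}[t]|^{1/2}$. For large $\lambda_0$, it follows that $\mathbb E[\mathcal V_{k+1}\mid p_0,\dots,p_k]\le\mathcal V_k/16$.

Moreover, $\|p_k\|^{1/2}\le\mathcal V_k\le Cr\|p_k\|^{1/2}$. By Markov's inequality and (17), with probability at least $1-e^{-L}$:

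$$\|p_{2L}\|\le Cr^2(e/16)^{2L}\|p_L\|\le Ce^{-2L}\|p_L\|.\tag{21}$$

By (20) and (21), the ratio in (19) is at most $Ce^{-2L}$.

**Step 4: return to $\mathbb R^N$.** On the circle $|z|=a^{-1/2}$, we have $|\varphi_k|\le C^L$. By Cauchy's estimates, we may choose $C_1$ so that discarding the samples $t>C_1L-T$ changes each filter by at most $e^{-10L}$ in norm. We replace the matrix of truncated filters with its polar factor. The new filters are orthonormal, vanish for $t>C_1L-T$, and lie within $2\sqrt Je^{-10L}$ of the original ones.

With probability tending to one, all trainable filters have $\ell^1$ norm at most $J$. The matrix of hybrid filters then changes by at most $2J^2e^{-10L}\le e^{-8L}$ in norm. Also, $s_{\max}(\Phi_0)\ge1$ with probability tending to one, because $\|w_{k,i}*\psi_{k,i}\|=\|w_{k,i}\|$ for $k\ge L$. The ratio of extreme singular values thus remains at most $Ce^{-2L}$.

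We now lay the $r$ channels end to end, in consecutive intervals of $C_1L$ samples. They fit in the first $J$ samples, and convolution with a filter of length $T$ does not spill out of these intervals. We complete the family into an orthonormal basis of $\mathbb R^J$, which can only increase $\kappa$.

Hence, $\kappa\ge e^L$ with probability tending to one, jointly over the weights and the $O_k$'s. By Fubini's theorem, some deterministic choice of the $O_k$'s does at least as well. ∎

*Proof of Theorem II.3.* The case $\alpha<1$ follows from Theorem II.2.

For $1<\alpha<2$, we apply (9) to (16) with $x=J^{1-\alpha/2+\varepsilon}$. If $\eta$ is small enough, the right side of (9) tends to zero. Gaussian tails and a union bound give $\varrho\le\sqrt{2/\alpha}+o(1)$ with probability tending to one. This proves the upper bound for $1<\alpha<2$. By Proposition II.1, the bound on $\varrho$ also proves it for $\alpha>2$.

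For the lower bounds, fix a small $\eta$. We include in the family the normalized cosine and sine at each frequency $\omega=2\pi k/N$ with $1\le k\le\eta J/(2\pi T)$. These pairs span orthogonal planes that are invariant under real convolutions. After identifying one plane with $\mathbb C$, its two hybrid filters are $\hat w_1(\omega)$ and $-i\hat w_2(\omega)$, with $w_1$ and $w_2$ independent.

Let $\vartheta=\arg\hat w_2(\omega)$ and $\xi_\omega=\operatorname{Re}\big(e^{-i\vartheta}\hat w_1(\omega)\big)/\mu$. Then $\mu|\xi_\omega|$ is the distance from the first filter to the line spanned by the second. It lies between $s_{\min}(\Phi)$ and $s_{\max}(\Phi)$, so

$$\sqrt\kappa\ge\max_\omega|\xi_\omega|\,/\min_\omega|\xi_\omega|.$$

The $\xi_\omega$'s are independent. For large $J$, we have $|\vartheta|\le\eta$ with probability at least $1/2$. Given such a $\vartheta$, the variable $\xi_\omega$ is Gaussian with mean $\cos\vartheta$ and variance between $\cos^2(2\eta)/\lambda^2$ and $1/\lambda^2$. Its density at $y\in[0,2]$ is thus at least $J^{-\alpha(y-1)^2/2-C\eta^2}$, with $C$ independent of $\eta$.

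Given a small $\varepsilon>0$, take $\eta$ small enough. With probability tending to one, each of the following intervals then contains some $\xi_\omega$:

- if $\alpha<2$, the intervals $[0,J^{\alpha/2-1+\varepsilon}]$ and $[1,2]$;
- if $\alpha>2$, the two intervals on which $\sqrt{2/\alpha}-2\varepsilon\le|y-1|\le\sqrt{2/\alpha}-\varepsilon$.

Letting $\varepsilon\to0$ concludes the proof. ∎

*Proof of Theorem III.2.* In the Fourier domain, the fixed filterbank is the direct sum of the $J\times d$ alias component matrices

$$\Psi_\xi[j,k]=d^{-1/2}\hat\psi_j[\xi+kN/d],\qquad0\le\xi<N/d,$$

where $\hat\psi_j$ is the unnormalized discrete Fourier transform. By the Parseval property, $\Psi_\xi^*\Psi_\xi=I$.

Let $\Omega_\xi=\operatorname{diag}_k\big(e^{2\pi i(\xi+kN/d)/N}\big)$. The corresponding block of the layer is $\mu(I+U_\xi^*)\Psi_\xi$, where

$$U_\xi e_j=\frac\sigma\mu\sum_{t<T}g_j[t]\,\Psi_\xi\Omega_\xi^t\Psi_\xi^*e_j.$$

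Each $\Psi_\xi\Omega_\xi^t\Psi_\xi^*$ is a contraction, so $U_\xi$ satisfies the hypothesis of (7). Thus, $\|U_\xi\|\le\varrho$ and

$$\sqrt{\kappa_{\rm fr}}\le(1+\varrho)\max_\xi\|(I+U_\xi)^{-1}\|.$$

This gives the bound of Proposition II.1. Equation (4) follows as in Theorem II.2(a), by (8) with $x=\log(JN)$ and a union bound over $\xi$.

For (b), an orthonormal basis of $\mathbb R^J$ is Parseval at stride $J$. The layer is then a square matrix whose rows include the time-reversed hybrid filters. Hence, $\kappa_{\rm fr}\ge\kappa$. ∎

*Proof of Theorem IV.1.* The matrix $A^{-1}Y$ also satisfies (5), so we may assume that $A=I$. Let $\lambda^2=\alpha\log n$, fix a small $\eta$, and set $m=\lceil8/(\alpha\eta^2)\rceil$.

We expand column $j$ as $\sum_l\gamma_{jl}b_{jl}$, with independent standard Gaussians $\gamma_{jl}$. The vectors $b_{j1},b_{j2},\dots$ are orthogonal in $\mathbb R^{2n}$ and sorted by decreasing norm. Let $U$ collect the terms $l\le m$, and let $V=Y-U$, with columns $v_j$. Then $U$ is as in Lemma VI.2 and is independent of $V$.

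Set $u=m\lambda^2/4$. By (5), $2u\sum_l\|b_{jl}\|^2\le m/2$, and $2u\|b_{jl}\|^2\le1/2$ for $l>m$. Gaussian integration yields

$$\mathbb Ee^{uv_jv_j^*}\preceq I+u\,\mathbb E\big[e^{u\|v_j\|^2}v_jv_j^*\big]\preceq I+2ue^{m/2}\,\mathbb Ev_jv_j^*.$$

We recall [5, Theorem 3.6]: for independent Hermitian matrices $X_j$ and $u>0$, the largest eigenvalue of $\sum_jX_j$ exceeds $t$ with probability at most $e^{-ut}\operatorname{Tr}\exp\big(\sum_j\log\mathbb Ee^{uX_j}\big)$. With $X_j=v_jv_j^*$:

$$\mathbb P[\|V\|>\eta]\le n\exp\big(-u\eta^2+\tfrac m2e^{m/2}\big)\le C/n.$$

We condition on $V$ and take $\eta$ small enough. Then (6) follows from (8) with $x=\log n$ if $\alpha\le1$, and from (9) with $x=n^{1-\alpha/2+\varepsilon/2}$ if $\alpha>1$.

For sharpness when $1<\alpha<2$, take $Y=\operatorname{diag}(\gamma_j/\lambda)$. The diagonal entries of $I+Y$ have density at least $n^{-\alpha/2}$ on $[0,1]$. With probability tending to one, one of them lies in $[0,n^{\alpha/2-1+\varepsilon}]$.

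For sharpness when $\alpha<1$, let $\nu=\lambda/\sqrt{1-\eta}$, $r=\lceil e^{(1+\eta)\nu^2}\rceil$, and $L=\lfloor n/r\rfloor$. We form $L$ consecutive groups of $r$ indices. We give variance $\nu^{-2}$ to the diagonal entries of $Y$, variance $\eta/(r\lambda^2)$ to the entries of its subdiagonal $r\times r$ blocks, and zero variance elsewhere. Then (5) holds.

We solve $(I+Y)x=e_1$ by forward substitution. Given the previous blocks of $x$, the ratio $\|x_{k+1}\|/\|x_k\|$ has the law of $\|F\theta\|$ in Lemma VI.3, with $b=0$, $c_0=\sqrt{\eta/(1-\eta)}$, and constant $\theta$. As in (20), we obtain $\|x\|\ge e^L$ with probability tending to one. Since $L=n^{1-\alpha(1+\eta)/(1-\eta)+o(1)}$, letting $\eta\to0$ concludes the proof. ∎
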